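# EXACT MEAN PRESERVATION BY SMOTE DOES NOT REQUIRE SYMMETRY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean of a sample generated by the Synthetic Minority Over-sampling Technique (SMOTE) is known to approach the population mean as the sample size grows. We ask when the two means are equal for every sample size and every neighbor rank. Symmetric distributions have this property, and we show that the converse fails in a strong sense. Every density on the line can be approximated in total variation by bounded, compactly supported densities whose mean SMOTE preserves exactly. In the opposite direction, we prove that SMOTE strictly underestimates the mean of every asymmetric unimodal distribution that is right-skewed in the sense of van Zwet. For distributions with regular tails, we find the leading term of the bias, which depends on the two tails alone.

2020 *Mathematics Subject Classification.* Primary 62E10; Secondary 62G30, 62G32, 47H10.

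*Key words and phrases.* SMOTE, order statistics, bias, symmetry, nearest neighbors.

## 1. Introduction

SMOTE enlarges a minority class by placing new points between observations and their nearest neighbors [5]. A basic requirement of such a method is that it should not move the mean of the class. Let $Z_m$ be the point generated from the $m$-th nearest neighbor in a sample of size $n$ from a real random variable $X$. Using order statistics, Kamalov [8] proved that
$$|\mathbb E[Z_m]-\mathbb E[X]|\le \frac{m\,\mathbb E[X_{(n)}-X_{(1)}]}{2n},\tag{1.1}$$
and deduced that the bias tends to zero.

If $X$ is symmetric, then the left side of (1.1) is zero for all $n$ and $m$. Identities for order statistics often characterize symmetry [2], so it is natural to ask: *if SMOTE preserves the mean at every sample size, must $X$ be symmetric?*

We prove three results.

1. **Sign of the Bias.** The answer is yes for unimodal distributions that are skewed in van Zwet's sense. Unless such a distribution is symmetric, SMOTE with $K\le n-2$ neighbors moves the mean away from the longer tail (Theorem 3.2).

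2. **Size of the Bias.** For regular tails, the leading term of the bias is an explicit difference of two tail contributions (Theorem 3.3). For the distribution $F(x)=e^x$, $x\le0$, considered in [8], we obtain
$$\mathbb E[Z_m]-\mathbb E[X]\sim\frac{\pi^2m}{16n}.$$

3. **Exact Preservation without Symmetry.** In general the answer is no. Every density is arbitrarily close in $L^1$ to a bounded, compactly supported density for which
$$\mathbb E[Z_m]=\mathbb E[X]\quad\text{for all } n>m\ge1.$$
This is our main result (Theorem 3.7).

All three results rest on one function $B$ that encodes the bias for all $n$ and $m$. To prove the third, we add distant clusters of small mass and choose their shapes by a fixed point argument so that $B$ vanishes identically.

## 2. SMOTE

We first fix the procedure and then review what is known about its mean.

### 2.1. SMOTE Algorithm

Throughout, $X$ is a real random variable with a density and a finite mean, and $X_1,\dots,X_n$ is an i.i.d. sample of $X$.

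> **Algorithm 1** SMOTE with neighbor rank $m$ [5, 8]
>
> 1. Draw $i$ uniformly from $\{1,\dots,n\}$.
> 2. Find the $m$-th nearest neighbor $X_{(i,m)}$ of $X_i$ among the other observations.
> 3. Draw $\theta\sim\mathrm{Uniform}(0,1)$ and return $Z_m=X_i+\theta(X_{(i,m)}-X_i)$.

The standard algorithm draws $m$ uniformly from $\{1,\dots,K\}$. The biases of the two versions are
$$b_{n,m}=\mathbb E[Z_m]-\mathbb E[X],\qquad \bar b_{n,K}=\frac1K\sum_{m=1}^Kb_{n,m}.$$
We call a density *exact* if $b_{n,m}=0$ for all $n>m\ge1$. Equivalently, all the $\bar b_{n,K}$ vanish.

### 2.2. Existing Literature on the Mean of SMOTE

Blagus and Lusa [4] argued that SMOTE leaves the class mean unchanged for high-dimensional data. Elreedy and Atiya [6] derived large-sample approximations to the mean and covariance of the generated points. Integral formulas for their density appear in [7] and [11]. The binomial computation in Lemma 3.1 below is the one used in those papers.

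The closest work is [8], which proves (1.1). Its sequel [9] proves convergence in probability, and convergence in mean for compact support. The effect of SMOTE on empirical risks is bounded in [1, 10, 13]. The lower bound in [10] assumes that the displacements toward the neighbors do not cancel.

Our subject is the extent of this cancellation. To our knowledge, the finite-sample sign of the bias, its tail asymptotics, and the existence of asymmetric exact densities have not been established before.

## 3. Main results

It is convenient to allow measures that are not normalized. Let $\mu$ be an absolutely continuous measure on $\mathbb R$ with total mass $2M$ and a finite first moment. Put $H(x)=\mu(-\infty,x]-M$, and let $Q:(-M,M)\to\mathbb R$ be the generalized inverse of $H$. Define
$$e(u)=Q(u)+Q(-u),\qquad \Lambda(u,v)=\big(Q(v)-Q(u)\big)\,H\Big(\frac{Q(u)+Q(v)}2\Big).$$
The measure is symmetric if and only if $e$ is constant almost everywhere.

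Let $\rho(x,z)=\mu\{z':|z'-x|\le|z-x|\}$. Then $N_p(x)=\{z:\rho(x,z)\le p\}$ is a ball of mass $p$ centered at $x$. We study the continuous function
$$B(p)=\int\!\!\int_{N_p(x)}(z-x)\,d\mu(z)\,d\mu(x),\qquad 0\le p\le 2M.$$

**Lemma 3.1.** *We have*
$$B(p)=-\int_{-M}^{M-p}\Lambda(u,u+p)\,du+M\int_{M-p}^Me(u)\,du-p\int_{-M}^MQ(u)\,du.\tag{3.1}$$
*If $\mu$ is the law of $X$, then $\bar b_{n,n-1}=0$ and, for $1\le K\le n-2$,*
$$\bar b_{n,K}=\frac{n-1}{2K}\,\mathbb E[B(U)],\qquad U\sim\mathrm{Beta}(K,n-1-K).\tag{3.2}$$
*The density of $X$ is exact if and only if $B\equiv0$.*

*Proof.* Set $Q=-\infty$ below $-M$ and $Q=+\infty$ above $M$. For almost every $v$, we have $Q(v)\in N_p(x)$ if and only if
$$Q(v-p)+Q(v)\le 2x\le Q(v)+Q(v+p).$$
Integrating first in $x$ gives
$$B(p)=\int_{-M}^M Q(v)\Big[H\Big(\frac{Q(v)+Q(v+p)}2\Big)-H\Big(\frac{Q(v-p)+Q(v)}2\Big)-p\Big]dv.$$
The substitution $u=v-p$ in the second term yields (3.1).

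Given $X_1$ and $X_2$, the number of other observations closer to $X_1$ than $X_2$ is binomial with parameters $n-2$ and $\rho(X_1,X_2)$. It is less than $K$ with probability $\mathbb P(U\ge\rho(X_1,X_2))$, where $U$ is the $K$-th order statistic of $n-2$ independent uniform variables. Since $\mathbb E[\theta]=1/2$, exchangeability gives (3.2). For $K=n-1$ this probability is one, so the bias is zero.

Thus $B\equiv0$ implies exactness. Conversely, exactness with $K=1$ gives $\int_0^1B(p)(1-p)^j\,dp=0$ for all $j\ge0$, which forces $B\equiv0$. □

In the next two theorems $M=1/2$. For fixed $p$ and $|w|<(1-p)/2$, put
$$\Delta(w)=Q(w+\tfrac p2)-Q(w-\tfrac p2),\qquad d(w)=H\Big(\frac{Q(w-\frac p2)+Q(w+\frac p2)}2\Big)-w.$$
The first integrand in (3.1) is $\Delta(w)(w+d(w))$. Changing variables in $\int\Delta(w)w\,dw$, we obtain
$$B(p)=\int_0^p\big(s-\tfrac p2\big)\,e\big(\tfrac12-s\big)\,ds-\int\Delta(w)d(w)\,dw.\tag{3.3}$$

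Let $Q^*(u)=-Q(-u)$. Following van Zwet [12], we call $X$ *right-skewed* if $Q=\Psi\circ Q^*$ for an increasing convex function $\Psi$. For continuously differentiable $Q$ with $Q'>0$, this says that $Q'(u)/Q'(-u)$ is nondecreasing. Lognormal distributions and distributions with decreasing densities are examples.

**Theorem 3.2.** *Let $X$ be right-skewed. Suppose that its density is continuous, positive and unimodal on an open interval, and zero elsewhere. Then either $X$ is symmetric, or $\bar b_{n,K}<0$ for all $n\ge3$ and $1\le K\le n-2$.*

*Proof.* Skewness gives $Q'(u)\ge Q'(-u)$ for $u\ge0$. Hence $e(u)$ is nondecreasing in $|u|$. With $w_0=(1-p)/2$, the first term in (3.3) equals
$$\int_0^{p/2}z\,[e(w_0-z)-e(w_0+z)]\,dz\le0.$$
At $p=1/2$ it vanishes only if $e$ is constant.

Now let $w\ge0$. We need three inequalities. First,
$$\Delta(w)-\Delta(-w)=e(w+\tfrac p2)-e(w-\tfrac p2)\ge0.$$
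Second, unimodality makes $Q'$ quasi-convex. For $z\ge0$, therefore,
$$Q'(w-z)\le\max\{Q'(-w-z),Q'(w+z)\}=Q'(w+z).$$
Integrating over $0\le z\le p/2$ gives $d(w)\ge0$. Third, the average of $Q^*(w\pm p/2)$ is $Q^*(w-d(-w))$. Convexity of $\Psi$ gives $Q(w+d(w))\ge Q(w-d(-w))$, so $d(w)+d(-w)\ge0$.

It follows that
$$\Delta(w)d(w)+\Delta(-w)d(-w)=[\Delta(w)-\Delta(-w)]\,d(w)+\Delta(-w)[d(w)+d(-w)]\ge0.$$
Hence $B\le0$, and $B(1/2)<0$ unless $X$ is symmetric. Equation (3.2) completes the proof. □

To describe the size of the bias, let $k(s)=Q(s-\frac12)$ be the usual quantile function. Put $a_-(s)=sk'(s)$ and $a_+(s)=sk'(1-s)$. For $-1<\gamma<1$, let $k_\gamma(t)=\int_1^tz^{-\gamma-1}dz$ and
$$c(\gamma)=\frac1{2(1-\gamma)(2-\gamma)}+\int_0^\infty[k_\gamma(t+1)-k_\gamma(t)]\Big[t+\frac12-k_\gamma^{-1}\Big(\frac{k_\gamma(t)+k_\gamma(t+1)}2\Big)\Big]dt.$$
Since $k_\gamma$ is concave, $c(\gamma)>0$. Set $c(\gamma)=0$ for $\gamma\le-1$, and define
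$$c_m(\gamma)=\frac{(2-\gamma)\,\Gamma(m+1-\gamma)}{2\,\Gamma(m)}\,c(\gamma).$$
The hypothesis below is the classical von Mises condition, with extreme value indices $\gamma_\pm$.

**Theorem 3.3.** *Suppose that $k\in C^2(0,1)$, $k'>0$, and $sa_\pm'(s)/a_\pm(s)\to-\gamma_\pm$ as $s\to0$, where $\gamma_\pm$ are real and $-1<\max(\gamma_-,\gamma_+)<1$. Then, for fixed $m$,*
$$n\,b_{n,m}=c_m(\gamma_-)\,a_-(1/n)-c_m(\gamma_+)\,a_+(1/n)+o\big(a_-(1/n)+a_+(1/n)\big).$$

*Proof.* By (3.3), $B=B_--B_+$, where
$$B_-(p)=\int_0^p\big(s-\tfrac p2\big)[k(s)-k(p)]\,ds-\int_{w<0}\Delta(w)d(w)\,dw,$$
and $B_+$ is the same expression for $-X$. Write $a=a_-$ and $\gamma=\gamma_-$, and let $p\le1/2$.

Integrating the hypothesis shows that $[k(pt)-k(p)]/a(p)\to k_\gamma(t)$ locally uniformly as $p\to0$. For arguments in $(0,3/4]$ and any $\epsilon>0$, the hypothesis also gives
$$|k''(s)|\le Ck'(s)/s,\qquad a(pt)\le Ca(p)\,t^{-\gamma}\max(t^\epsilon,t^{-\epsilon}).$$
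Substitute $w=p(t+\frac12)-\frac12$. For $t\le1$ we have $|d|\le p/2$ and $\Delta\le\int_t^2a(pz)\,dz/z$. The latter bound also controls $|k(pt)-k(p)|$. For $t\ge1$, Taylor's formula gives $|d|\le Cp/t$ and $\Delta\le Ca(pt)/t$.

If $-1<\gamma<1$, dominated convergence now yields $B_-(p)\sim c(\gamma)p^2a(p)$. If $\gamma\le-1$, then $a(s)\le Cs^{1-\epsilon}$, and the same bounds give $B_-(p)=O(p^{3-\epsilon})=o(p^2a_+(p))$ for small $\epsilon$. The term $B_+$ is treated in the same way.

In (3.2), the density of $nU$ converges to the $\mathrm{Gamma}(K)$ density, and for large $n$ it is at most $Cz^{K-1}e^{-z/2}$. The event $U>1/2$ contributes an exponentially small amount, since $B$ is bounded. By dominated convergence, each term $c(\gamma)p^2a(p)$ contributes
$$\frac{c(\gamma)\,a(1/n)}{2n}\cdot\frac{\Gamma(K+2-\gamma)}{\Gamma(K)}\,(1+o(1))$$
to $K\bar b_{n,K}$. The remainder contributes $o(a_-(1/n)+a_+(1/n))/n$. Subtracting the cases $K=m$ and $K=m-1$ proves the theorem. □

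For example, let $F(x)=e^x$ for $x\le0$. Then $a_-=1$, $\gamma_-=0$ and $\gamma_+=-1$. The substitution $t=\sinh^2z$ gives
$$c(0)=\frac14+\frac12\int_0^\infty(1-e^{-4z})\log\coth z\,dz=\frac14+\sum_{j\text{ odd}}\frac1j\Big(\frac1{2j}-\frac1{2j+4}\Big)=\frac{\pi^2}{16}.$$
Thus $b_{n,m}\sim\pi^2m/(16n)$, whereas (1.1) gives a bound of order $m(\log n)/n$.

We now turn to the main theorem, which requires three lemmas. The first replaces a given density by one that is easier to correct.

**Lemma 3.4.** *Let $g$ be a density with median $0$, and let $\epsilon>0$. There are $\eta,\kappa,p_0>0$, $L>8\eta$, and a density $f_0$ with $\|f_0-g\|_1<\epsilon$ such that:*

(a) *$f_0$ is smooth and positive on each of $A_\pm=\pm[\eta,L]$, and gives each of them mass $1/2$;*

(b) *$f_0=\kappa$ on $A_\pm\setminus\Sigma$, where $\Sigma=\{2\eta<|x|<L/4\}$;*

(c) *$f_0$ has mean zero, and its function $B$ vanishes on $[0,p_0]$.*

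*Proof.* A *bump* is a nonnegative smooth function supported on a compact interval and symmetric about the center of that interval. Approximate $g$ by a step function and round off the steps. This gives a finite sum of bumps that is close to $g$ and has mass $1/2$ on each half-line. We may take their supports disjoint and away from $0$.

Multiply this sum by $1-2\zeta$, with $\zeta$ small. On each half-line add one bump of mass $\zeta/2$ beyond the others, choosing the two centers so that the first moment is zero. Choose $\eta$ and $L$ so that all the bumps are supported in $\Sigma$. Finally, add a constant $\kappa$ on $A_-\cup A_+$ with total mass $\zeta$.

For small $p$, the inner integral defining $B(p)$ vanishes unless $x$ is within $p/\kappa$ of a bump or of an endpoint of $A_\pm$. The neighborhood of each bump contributes zero by reflection about its center. The contributions of the endpoints cancel by reflection about $0$. □

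The second lemma estimates the contribution of two clusters to (3.1).

**Lemma 3.5.** *Let $I,J$ be compact intervals. Let $q_1:I\to\mathbb R$ and $q_2:J\to\mathbb R$ be increasing Lipschitz functions, and let $G$ be Lipschitz. Suppose that $|I|$, $|J|$, $|q_i|$, $q_i'$, $1/q_i'$, $|G|$ and $|G'|$ are at most $C_0$. Suppose also that either $G'$, or both $q_1'$ and $q_2'$, have total variation at most $C_0$. For $D\in\mathbb R$, put*
$$\Lambda(u,v)=\big(D+q_2(v)-q_1(u)\big)\,G\big(q_1(u)+q_2(v)\big),\qquad W(p)=\int_{u\in I,\ u+p\in J}\Lambda(u,u+p)\,du.$$
*Then the distribution $W''$ is the sum of two parts:*

- *point masses at $p=v-u$, one for each corner $(u,v)$ of $I\times J$, with weight $-\Lambda(u,v)$ at the lower left and upper right corners and $+\Lambda(u,v)$ at the other two;*
- *a function, called the regular part, bounded by $C(1+|D|)$, where $C$ depends only on $C_0$.*

*If $G$ is constant, the regular part is bounded by $C$.*

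*Proof.* Mollification preserves the bounds and approximates $\Lambda$ uniformly, so we may assume that all the functions are smooth. For a test function $\zeta$,
$$\int W\zeta''\,dp=-\iint_{I\times J}\Lambda\,\partial_u\partial_v[\zeta(v-u)]\,du\,dv.$$
Two integrations by parts produce the stated corner terms, edge terms involving $\Lambda_u$ or $\Lambda_v$, and the term $-\int\Lambda_{uv}(u,u+p)\,du$. The edge terms satisfy the stated bounds.

We have $\Lambda_{uv}=(D+q_2-q_1)q_1'q_2'\,G''(q_1+q_2)$. Along the line $v=u+p$, therefore,
$$\int\Lambda_{uv}\,du=\int(D+q_2-q_1)\frac{q_1'q_2'}{q_1'+q_2'}\;d\big[G'(q_1+q_2)\big].$$
If $G'$ has bounded variation, this is at most $C(1+|D|)$ in absolute value. In the other case, the same bound follows after one more integration by parts. The integral is zero if $G$ is constant. □

For a compactly supported function $E$ with a Lipschitz derivative, write $\|E\|=\|E''\|_\infty$. For $0<\sigma<1$, put
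$$\tau=\sigma\log(1/\sigma),\qquad\nu=\sigma^2(1-\sigma),\qquad t(s)=-\sigma\log(1-s/\sigma^2),\quad0\le s\le\nu.\tag{3.4}$$
Thus $t$ is the quantile function of the measure $\sigma e^{-x/\sigma}dx$ on $[0,\tau]$, which has mass $\nu$. The third lemma approximately inverts an averaging operator associated with this measure.

**Lemma 3.6.** *Let $q$ be smooth with $q'>0$ on a compact interval $I$, and let $I_0$ be a compact subset of the interior of $I$. For $E$ supported in $I_0$, put $\varphi=E\circ q^{-1}$, extended by zero, and*
$$h=\sigma^{-2}(\varphi-\sigma\varphi'),\qquad\widetilde E(v)=\int_{0\le s\le\nu,\ v+s\in I}h\big(q(v+s)+t(s)\big)\,ds.$$
*For all sufficiently small $\sigma$,*
$$\|h'\|_\infty\le C\sigma^{-2}\|E\|,\qquad\|\widetilde E-E\|\le C\sigma\|E\|,$$
*where $C$ and the threshold for $\sigma$ depend only on $q$ and $I_0$. The same holds in the reflected form, in which $h=\sigma^{-2}(\varphi+\sigma\varphi')$, $s\in[-\nu,0]$, and $t(s)$ is replaced by $-t(-s)$.*

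*Proof.* The first bound is immediate. For small $\sigma$, both $E$ and $\widetilde E$ vanish outside a small neighborhood of $I_0$, and on that neighborhood the restriction $v+s\in I$ holds automatically.

Put $y=q(v+s)+t(s)$ and $\omega=1-s/\sigma^2\in[\sigma,1]$. Since $\omega t'=1/\sigma$,
$$h(y)=-\partial_s[\omega\varphi(y)]+\vartheta\,\partial_s[\varphi(y)],\qquad\vartheta=\frac{\sigma\omega^2q'(v+s)}{1+\sigma\omega q'(v+s)}.$$
Integrating, we obtain
$$\widetilde E(v)-E(v)=-\sigma\varphi(y)\big|_{s=\nu}+\big[\vartheta\varphi(y)\big]_{s=0}^{s=\nu}-\int_0^\nu\partial_s\vartheta\;\varphi(y)\,ds.$$
Together with their first two derivatives in $v$, the functions $\varphi(y)$, $\vartheta$ and $\partial_s\vartheta$ are $O(\|E\|)$, $O(\sigma)$ and $O(1/\sigma)$, respectively. Since $\nu\le\sigma^2$, the second bound follows. For the reflected form, apply the result to $-q(-u)$ and $E(-v)$. □

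The idea of the construction is as follows. Place a small cluster $V$ far from the original distribution, and a second cluster $T$ twice as far away. A growing ball centered in $V$ meets $T$ and the original distribution at the same time. Rearranging the mass inside $V$ changes the order in which they are met, and so changes $B$ by an amount proportional to the distance. Lemma 3.6 lets us prescribe this change up to a small relative error.

All other effects of the rearrangement stay bounded as the distance grows, with one exception that arises because $V$ must be wide. Three narrow copies of the same arrangement, placed much farther out, cancel that exception and reach the values of $p$ that the first one misses.

**Theorem 3.7.** *For every probability density $g$ on $\mathbb R$ and every $\epsilon>0$, there is a bounded, compactly supported, exact density $f$ with $\|f-g\|_1<\epsilon$.*

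*Proof.* After a translation, take $f_0$ from Lemma 3.4 with $\epsilon/2$ in place of $\epsilon$. We call $f_0\,dx$ the *core*. Fix
$$0<\delta\le\min(p_0/2,\ \kappa\eta/100,\ \epsilon/500).$$
We will choose $\sigma$ small and then $r$ large. Constants $C$ may depend on $f_0$ and $\delta$, and constants $C_\sigma$ may also depend on $\sigma$. Neither depends on $r$ or on the function $E$ introduced in Step 2.

*Step 1: A reference measure.* Put $\sigma_1=\sigma$ and $\sigma_2=\sigma_3=\sigma_4=\sigma^4$. Define $\tau_j,\nu_j,t_j$ by (3.4), taking $t_4$ in the reflected form. Let
$$R=\sqrt2\,\lceil\sigma^{-10}\rceil r,\qquad(\alpha_2,\alpha_3,\beta_2,\beta_3)=(\sqrt{101},\sqrt{103},\sqrt{293},\sqrt{397}).$$
Add to the core the following eleven *blocks*, listed from left to right, together with their mirror images about $0$. Each block lies near a point $\ell$, called its *site*.

| Block | $V_1$ | $T_1$ | $P_1$ | $V_4$ | $V_2$ | $V_3$ | $P_2$ | $T_4$ | $P_3$ | $T_2$ | $T_3$ |
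|---|---|---|---|---|---|---|---|---|---|---|---|
| Site | $r$ | $2r$ | $\sqrt5r$ | $R$ | $\alpha_2R$ | $\alpha_3R$ | $\beta_2R$ | $(\beta_2+2)R$ | $\beta_3R$ | $2\alpha_2R$ | $2\alpha_3R$ |
| Mass | $\delta$ | $\nu_1$ | $2\delta$ | $2\delta$ | $2\delta$ | $2\delta$ | $31\delta$ | $\nu_4$ | $20\delta$ | $\nu_2$ | $\nu_3$ |

Their shapes are as follows.

- $P_i$ is uniform on $\ell+[-\eta,0]$.
- $T_j$ has density $\sigma_je^{-|x-\ell|/\sigma_j}$, on $\ell+[0,\tau_j]$ for $j\le3$ and on $\ell+[-\tau_4,0]$ for $j=4$.
- $V_j$ is uniform on $\{\ell+y/2:|y-x_j|\le w_j\}$, where $(x_j,w_j)$ equals $(-L,2L)$, $(\eta,\eta)$, $(-L,\eta)$, $(0,\eta)$ for $j=1,2,3,4$.

We use $y$ as the coordinate near $V_j$. We also regard $A_\pm$ as blocks, both with site $0$. Every block corresponds to an interval of values of $u$, on which we write $Q(u)=\ell+q(u)$. For small $\sigma$ we have $\tau_j<\eta$ and $|q|\le2L$.

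The numbers $r,\sqrt5r,R,\alpha_2R,\alpha_3R,\beta_2R,\beta_3R$ are linearly independent over $\mathbb Q$, and every site is an integer combination of them. If the average of two sites is a site, their coefficients must agree modulo $2$. Inspection of the table leaves only these pairs of blocks:

(i) a block with itself, or two blocks of the core;

(ii) a block outside the core with its mirror image;

(iii) the *control pairs* $(A_\pm,T_j)$ for $j\le3$ and $(-P_2,T_4)$, and their mirror images.

For a control pair containing $T_j$, the average is the site of $V_j$. Let $D_j$ be the distance between its two sites. Then $D_1=2r$, and $D_j\ge R$ for $j\ge2$. For every pair not listed, once $r$ is large, the midpoints of points of the two blocks lie in a single gap of the support. Thus $H$ is constant on these midpoints.

*Step 2: A family of perturbations.* Define the *partner* of $T_j$, for $j=1,2,3,4$, to be
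$$A_-\cup A_+,\qquad[\eta,2\eta],\qquad[-L,-L+\eta],\qquad-P_2.$$
On the partner of $T_j$, the function $q$ takes values in $[x_j,x_j+w_j]$.

Let $u_j$ be the value of $H$ at the site of $T_j$. Then $u_1=\frac12+\delta$. Up to $O(\sigma^2)$, we have $u_2=u_3=\frac12+60\delta$ and $u_4=\frac12+40\delta$. Consider the values of $p$ for which $u_j-p$ is interior to the $u$-interval of a component of the partner. Up to a shift of size $O(\sigma^2)$, they include the sets
$$O_1=(\delta,1)\setminus\{\tfrac12+\delta\},\qquad O_2=(\tfrac12-40\delta,\tfrac12+60\delta),$$
$$O_3=(1-40\delta,1+60\delta),\qquad O_4=(1+49\delta,1+80\delta).$$
These sets cover $\Pi=[2\delta,1+70\delta]$. Fix $\chi_j\in C_c^\infty(O_j)$, independent of $\sigma$ and $r$, with $\sum_j\chi_j=1$ on $\Pi$.

Let $\mathcal K$ be the set of functions $E$ on $\mathbb R$ that are supported in $\Pi$, have a Lipschitz derivative, and satisfy
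$$\|E\|\le r/\sigma,\qquad\|\chi_1E\|\le r\sigma^{5/2}.$$
This set is nonempty, convex and compact in $C^1$.

Given $E\in\mathcal K$, apply Lemma 3.6 to $E_j(v)=(\chi_jE)(u_j-v)$, with parameter $\sigma_j$ and the function $q$ of the partner. For $j=1$, apply it on each half of the core and add the results. For $j=4$, use the reflected form. Denote the resulting functions by $\hat h_j$ and $\widetilde E_j$.

Define $\xi(y)=-Q(-H(y))-y$ on the core, and $\xi=0$ elsewhere. By Lemma 3.4, $\xi$ is smooth, vanishes outside $\Sigma$, and satisfies $1+\xi'>0$. With $\lambda=\delta/(4L)$, set
$$h_1=\lambda\xi+\hat h_1/D_1,\qquad h_j=\hat h_j/D_j\quad(j\ge2).$$
For small $\sigma$, each $h_j$ is supported in a fixed compact subset of the interior of the range of $q$ on the partner. In particular, it is supported inside $(x_j,x_j+w_j)$. Extend it to the left of $x_j$ by $h_j(x_j-z)=-h_j(x_j+z)$.

Let $\mu_E$ be obtained from the reference measure by adding $h_j(y)$ to $H$ on each $V_j$. The mirror blocks $-V_j$ are not changed. Lemma 3.6 gives
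$$|\hat h_1'|/D_1\le C\sigma^{1/2},\qquad|\hat h_j'|/D_j\le C\sigma^{-9}r/R\le C\sigma\quad(j\ge2).$$
In the coordinate $y$, the density of $V_1$ is therefore $\lambda(1+\xi')+O(\sigma^{1/2})$ on its right half. The density of every other $V_j$ is $\delta/\eta+O(\sigma)$. Each $V_j$ keeps its mass and remains symmetric about its center.

Hence, for small $\sigma$, the measure $\mu_E$ is positive and has first moment zero. Its density on each $V_j$ lies between $1/C$ and $C$. From now on, $H,Q,e,\Lambda,B$ refer to $\mu_E$. By construction,
$$H(x)+H(-x)=\begin{cases}h_j(y),&x=\ell+y/2\in V_j,\\0,&x\notin\Sigma\text{ and }\pm x\notin\bigcup_jV_j.\end{cases}\tag{3.5}$$

*Step 3: $B$ vanishes outside $\Pi$.* First let $p\le2\delta$, and split the outer integral defining $B(p)$ according to the block containing $x$. For large $r$, the following statements hold up to null sets.

The core contributes zero by Lemma 3.4(c). For every other block of mass at least $p$, the ball $N_p(x)$ stays in that block, and the contribution is zero by the symmetry of the block. If $x\in T_j$, the ball meets only blocks of types $T$ and $P$. Its contribution cancels that of $-T_j$.

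It remains to consider $x=r+y/2\in V_1$ when $\delta<p\le2\delta$. The ball then consists of $V_1$, part of $T_1$, and part of $[L-\delta/\kappa,L]$. The function $Y(x)=\int_{N_p(x)}z\,d\mu_E(z)$ is the same as for the reference measure, because $V_1$ has the same mass and mean. For $y\le L-\delta/\kappa$, the ball misses $T_1$, so $Y$ is constant. For $y\ge L-\delta/\kappa$, we have $h_1(y)=0$, since $E$ vanishes below $2\delta$. Thus $\int_{V_1}(Y(x)-px)\,d\mu_E$ has the same value as for the reference measure, and it cancels the contribution of $-V_1$. Hence $B(p)=0$.

Next let $p\ge1+70\delta$. Since $M=\frac12+60\delta+O(\sigma^2)$, the points $u$ and $u+p$ in (3.1) belong to the five outermost blocks on the left and on the right, respectively. The function $e$ vanishes on these blocks, so
$$\int_{M-p}^Me=\int_{-M}^Me=2\int_{-M}^MQ=0.$$
By (3.5), $\Lambda(u,u+p)$ cancels $\Lambda(-u-p,-u)$, except possibly for the pair $(-P_2,T_4)$ and its mirror image. There the sum is a multiple of $h_4(y)$, where
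$$y=q(u_4-p+s)+t_4(s),\qquad s\le0.$$
The point $u_4-p+s$ does not exceed any point of the support of $E_4$, and $t_4\le0$. Hence $\hat h_4(y)=0$. Also $y\ge-\tau_4$, so $y$ misses the reflected part of $h_4$. Again $B(p)=0$.

We extend $B$ by zero to $\mathbb R$.

*Step 4: The second derivative of $B$.* The function $e$ vanishes at the ends of every block and is Lipschitz with constant $C$. So the second term in (3.1) has second derivative bounded by $C$, and the third term is zero. Split the first integral according to the blocks containing $u$ and $u+p$. Each piece has the form in Lemma 3.5, with $D$ the difference of the sites.

For the pairs $(V_j,V_j)$ and $(-V_j,-V_j)$, we first replace $H$ by its value at the center of the block. This does not change the integral, since reflection about the center preserves $Q(u+p)-Q(u)$ and reverses the sign of the part of $H$ that was removed. Every pair then satisfies the hypotheses of Lemma 3.5, as the cases below show.

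The point masses cancel. Indeed, the map $(u,v)\mapsto(-v,-u)$ sends each corner to a corner of the mirror pair with the same $v-u$ and the same sign in Lemma 3.5. The endpoints of the blocks are placed symmetrically, so it suffices to check that (3.5) vanishes at midpoints of endpoints.

- Midpoints near the core belong to $[-\eta,\eta]\cup\{\pm L,\pm(L\pm\eta)/2\}$, which misses $\Sigma$.
- Midpoints in $V_j$ are its center, its endpoints, or points whose coordinate $y$ is within $\tau_j$ of an endpoint value of $q$ on the partner. The function $h_j$ vanishes at all of them.

Thus $B$ has a Lipschitz derivative, and it remains to estimate the regular parts.

For the unlisted pairs in Step 1, and for the pairs just modified, $G$ is constant. For the remaining pairs of type (i), $D=0$ and $q$ is smooth. All these regular parts are bounded by $C_\sigma$.

For a pair of type (ii) other than $(-V_1,V_1)$, the midpoints lie in $[-\eta/2,\eta/2]$, where $H=0$. Let $W_0$ be the integral for $(-V_1,V_1)$. Here $G(y)=H(y/2)$ depends only on the core, and $G'$ has bounded variation. This pair is its own mirror image, so its point masses cancel among themselves. Hence
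$$\|W_0\|\le Cr,\qquad\operatorname{supp}W_0\subset[1,1+2\delta],\qquad\chi_1W_0=0.\tag{3.6}$$

For pairs of type (iii), $q$ is smooth on both blocks. Write $\Lambda=D_jG+(q_2-q_1)G$. By Lemma 3.5 with $D=0$, the second term has regular part bounded by $C_\sigma$.

To compute the first term, put $v=u_j-p$ and $q^*(u)=-q(-u)$. Let $G_j(y)$ be the function $H$ of the reference measure near $V_j$. The control pairs containing $T_j$ and their mirror images together give
$$W_j(p)=D_j\int\big[h_j(q+t_j)+G_j(q+t_j)-G_j(q^*+t_j)\big]\,ds.$$
Here $q$ and $q^*$ are evaluated at $v+s$, and $t_j$ at $s$. The integral is restricted to those $s$ for which $v+s$ corresponds to the core if $j\le3$, and to $-P_2$ if $j=4$.

The argument $q+t_j$ never meets the reflected part of $h_j$. It meets the original part only when $v+s$ corresponds to the partner. Therefore $\hat h_j$ contributes exactly $\widetilde E_j(v)$.

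Moreover, $q\ne q^*$ only on the core, and only when both lie in the same component of $\Sigma$. For $j\ge2$, the two values of $G_j$ then agree, so $W_j(p)=\widetilde E_j(v)$. For $j=1$, their difference is $\lambda(q-q^*)=-\lambda\xi(q)$, so
$$W_1(p)=\widetilde E_1(v)+2r\lambda\int[\xi(q+t_1)-\xi(q)]\,ds.$$
The last integrand is smooth in $v$ and vanishes near the ends of the blocks. The last term therefore has norm at most $Cr\int_0^{\nu_1}t_1\,ds\le Cr\sigma^3$.

By Lemma 3.6 and the definition of $\mathcal K$,
$$\Big\|\sum_{j=1}^4W_j-E\Big\|\le C\sigma\cdot r\sigma^{5/2}+C\sigma^4\cdot r/\sigma+Cr\sigma^3\le Cr\sigma^3.$$
Collecting all the terms in (3.1), we obtain
$$\|E+B+W_0\|\le Cr\sigma^3+C_\sigma.\tag{3.7}$$

*Step 5: The fixed point.* Define $\Phi(E)=E+B$, where $B$ is computed from $\mu_E$. By Step 3, $\Phi(E)$ is supported in $\Pi$. Equations (3.6) and (3.7) give
$$\|\Phi(E)\|\le Cr+C_\sigma,\qquad\|\chi_1\Phi(E)\|\le Cr\sigma^3+C_\sigma.$$
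Choose $\sigma$ small and then $r$ large. Then $\Phi(\mathcal K)\subset\mathcal K$.

If $E^{(i)}\to E$ in $C^1$, then the corresponding functions $h_j$, $H$ and $Q$ converge uniformly. By (3.1), $\Phi(E^{(i)})\to\Phi(E)$ pointwise. Since $\mathcal K$ is compact, the convergence holds in $C^1$, so $\Phi$ is continuous.

Schauder's theorem states that a continuous self-map of a nonempty compact convex subset of a Banach space has a fixed point. At a fixed point of $\Phi$ we have $B\equiv0$.

Multiplying a measure by $a>0$ replaces $B(p)$ by $a^2B(p/a)$. Hence the density $f$ of $\mu_E/(2M)$ is exact by Lemma 3.1. It is bounded and compactly supported. Finally, for small $\sigma$,
$$\|f-f_0\|_1\le2(2M-1)\le242\delta<\epsilon/2.\qquad\square$$

**Corollary 3.8.** *There are bounded, compactly supported, asymmetric densities for which $\mathbb E[Z_m]=\mathbb E[X]$ for all $n>m\ge1$.*

*Proof.* The symmetric densities form a closed subset of $L^1$. Indeed, along a convergent sequence their centers are medians, so they are bounded and have a convergent subsequence. Apply Theorem 3.7 to an asymmetric $g$ with $\epsilon$ sufficiently small. □

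The distant mass in Theorem 3.7 cannot be avoided. Suppose that exact densities supported in one fixed bounded interval converge to $g$ in $L^1$. Each $b_{n,m}$ is then the expectation of a fixed bounded function of the sample, so $g$ is itself exact.

## 4. Conclusion

We asked whether SMOTE can preserve the mean of an asymmetric distribution at every sample size. For unimodal distributions that are skewed in van Zwet's sense it cannot, and the bias has a fixed sign. For regular tails, its leading term is given by Theorem 3.3. Without assumptions on shape, however, the exact densities are dense in total variation, so exact mean preservation is far from implying symmetry.

Our results are one-dimensional, and the exact densities we construct are discontinuous and have several modes. We do not know whether every unimodal exact density is symmetric, or whether Theorem 3.7 holds in higher dimensions.
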